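\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\textsf{E}}
\def\Exp{\textsf{Exp}}
\def\tail{\textsf{tail}}
\def\order{\textsf{order}}
\def\bnu{\boldsymbol{\nu}}
\def\bw{\boldsymbol{w}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{One Ratio at a Time:\\ A Short Analysis of $\ell_p$-Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WORp sketches of Cohen, Pagh, and Woodruff sample $k$ keys without replacement by rescaling frequencies at random and recovering the $k$ largest. Their main theorem says that these $k$ keys are residual heavy hitters with probability at least $1-3e^{-k}$, for every input and conditioned on any order of the rescaled keys. We give a one-page proof that uses one change of variables and one recurrence. It has explicit constants and covers priority sampling as well as ppswor. We also correct the dependence on $\rho=q/p$, where $\ell_p$ samples are drawn using an $\ell_q$ sketch. The original bound, with its term $\rho-1$, follows from ours on every bounded range of $\rho$, but it is false with one constant for all $\rho$. Our bound has $\ln\rho$ in its place, holds for all $\rho\geq 1$, and has the best possible growth in $\rho$.
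\end{abstract}

\section{Introduction}

A small weighted sample can stand in for a dataset that is too large to aggregate. In {\em $\ell_p$ sampling}, each key $x$ has a frequency $\nu_x$, which is the sum of many streamed or distributed updates, and is sampled with weight $|\nu_x|^p$. Cohen, Pagh, and Woodruff~\cite{CPW} showed how to draw $k$ such samples without replacement (WOR) from a small composable sketch. Their method, WORp, divides $\nu_x$ by $r_x^{1/p}$ for a random $r_x$ and finds the $k$ largest results with a heavy hitters sketch.

The method works because the $k$-th largest rescaled frequency is large relative to the norm of those that follow it. This is the main theorem of that work~\cite[Theorem~3.1]{CPW}, and our purpose is to prove it more simply.

\paragraph{The case for conditioning:}
A sampler that rarely fails may still fail whenever one particular sample is due. To exclude this, the theorem is stated conditioned on the entire order of the rescaled keys. We keep this requirement. It makes the rescaled frequencies dependent, so concentration bounds for independent keys do not apply directly.

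\paragraph{The case for ratios:}
Both the order and the quantity to be bounded are unchanged when all entries are multiplied by a common factor. It is therefore natural to work with ratios of consecutive entries. If the entries are revealed from smallest to largest, each new ratio obeys a bound that involves neither the input nor the entries already seen. The theorem then follows by induction on the rank.

\paragraph{Related work.}
Sampling by random rescaling is known as order or bottom-$k$ sampling~\cite{Rosen,DLT,CK}. It was combined with heavy hitters sketches in~\cite{AKO,JST,JW} to draw single $\ell_p$ samples, and faster samplers of this kind appear in~\cite{SWZ,WZ}. Moments of the tail of a rescaled vector are used in~\cite[Appendix~B]{WXZ}, where the goal is to estimate the largest entry.

The only earlier proof of the conditional top-$k$ bound that we know of is the original one~\cite[Appendices~B--D]{CPW}. It first uses memorylessness to express the sorted entries through independent exponential gaps, and couples these with an extremal sequence. It then cuts that sequence into blocks of doubling length, applies upper and lower Erlang tail bounds, and takes a union bound over the blocks.

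The use of consecutive ratios is classical in probability. For uniform order statistics they are independent, and the $j$-th has distribution function $u^j$ (Malmquist~\cite{Malmquist}, R\'enyi~\cite{Renyi}). Our Lemma~\ref{ratio:lemma} is a one-sided form of this fact for unequal weights and a prescribed order, in the spirit of the comparisons of Barlow and Proschan~\cite{BP}. Pitman and Yor~\cite{PY} expand a normalized tail sum in such ratios for the ranked jumps of a stable subordinator, and our identity~\eqref{identity:eq} is the finite form of that expansion. Deducing a tail bound from a high moment is standard. What we add is the observation that these ideas survive the conditioning, and the recurrence that turns them into the theorem.

\paragraph{Contributions:}
We prove the main theorem of~\cite{CPW} with an explicit constant and for any rescaling distribution with a non-increasing density (Theorem~\ref{main:thm}). The complete proof is Appendix~\ref{proof:sec}. It needs no gap representation, extremal sequence, Erlang bounds, blocks, or union bound; its probabilistic tools are the inequalities of Minkowski and Markov.

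Our statement departs from the original in one respect: it has $\ln\rho$ where the original has $\rho-1$. The two agree up to a constant when $\rho=q/p$ is bounded. For unbounded $\rho$ we show that the original statement is false and that $\ln\rho$ is the correct term (Theorem~\ref{tight:thm}). Finally, we derive the guarantee for two-pass WORp from Theorem~\ref{main:thm} alone, without the second domination argument of~\cite[Appendix~E]{CPW}.

\section{Preliminaries}

Keys belong to $[n]=\{1,\ldots,n\}$. For $\bw\in\mathbb{R}^n$, let $\order(\bw)$ be the permutation that sorts the entries so that $|w_{(1)}|\geq\cdots\geq|w_{(n)}|$, with ties broken by index. The vector $\tail_k(\bw)$ consists of $w_{(k+1)},\ldots,w_{(n)}$.

\subsection{Bottom-$k$ transforms}

Fix $p>0$ and a distribution $\mathcal{D}$ on $(0,\infty)$. The {\em transform} of $\bw$ is
\begin{equation}\label{transform:eq}
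w^*_x := w_x/r_x^{1/p}\ ,\qquad r_x\sim\mathcal{D}\text{ independent.}
\end{equation}
The bottom-$k$ sample consists of the first $k$ keys in $\order(\bw^*)$, together with the threshold $|w^*_{(k+1)}|$. The choice $\mathcal{D}=\Exp[1]$ is called {\em $p$-ppswor}. It gives successive WOR sampling with weights $|w_x|^p$ and is the case analyzed in~\cite{CPW}. The choice $\mathcal{D}=U[0,1]$ gives {\em priority} sampling. Both distributions have a non-increasing density on $(0,\infty)$.

\subsection{Residual heavy hitters (rHH)}\label{rhh:sec}

The top $k$ keys of $\bw$ are {\em $\ell_q$ $(k,\psi)$ residual heavy hitters} if $|w_{(k)}|^q\geq\frac{\psi}{k}\|\tail_k(\bw)\|_q^q$. An {\em $\ell_q$ $(k,\psi)$-rHH sketch} of a frequency vector $\bnu$ returns estimates with
\begin{equation}\label{error:eq}
\|\widehat{\bnu}-\bnu\|_\infty^q\leq\frac{\psi}{k}\|\tail_k(\bnu)\|_q^q\ .
\end{equation}
Two composable constructions are known for $0<\psi\leq1$. We use them only in Section~\ref{twopass:sec}.
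\begin{itemize}
\item \texttt{Counters}~\cite{BCIS,ACHPWY} handles $q=1$ and positive updates. It has $O(k/\psi)$ words and always satisfies~\eqref{error:eq}.
\item \texttt{CountSketch}~\cite{CCF} handles $q=2$ and signed updates. It has $O(\frac{k}{\psi}\log\frac{n}{\delta})$ words and satisfies~\eqref{error:eq} with probability at least $1-\delta$.
\end{itemize}

\section{Overview of the Bounds}

Let $q\geq p$ and $\rho:=q/p$. The quantity to be bounded is
\[
F_k:=\frac{\|\tail_k(\bw^*)\|_q^q}{|w^*_{(k)}|^q}\ ,
\]
taken to be $0$ when the tail vanishes. In particular, only $k<n$ is of interest. Following~\cite{CPW}, the best rHH parameter available at failure probability $\delta$ is
\[
\Psi_{n,k,\rho}(\delta):=\sup\Big\{\psi>0\ \Big|\ \Pr\big[F_k\geq k/\psi\ \big|\ \order(\bw^*)=\pi\big]\leq\delta\ \text{ for all }\bw,\pi\Big\}\ ,
\]
where $\bw$ ranges over $\mathbb{R}^n$ and $\pi$ over the orders that have positive probability.

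\begin{theorem}\label{main:thm}
Let $\mathcal{D}$ have a non-increasing density on $(0,\infty)$. For all $1\leq k<n$, $\rho\geq1$, and real $m\geq1$,
\[
\Psi_{n,k,\rho}(e^{-m})\ \geq\ \frac{k}{e(k+m)}\,\max\Big\{\ln\rho,\ \frac{1}{\ln(n/k)}\Big\}\ .
\]
In particular, at failure probability $e^{-k}$ the leading factor is the universal constant $1/(2e)$.
\end{theorem}

The proof is in Appendix~\ref{proof:sec}. We next put the bound in the form given in~\cite[Theorem~3.1]{CPW}.

\begin{corollary}\label{orig:coro}
In the same setting, let $\rho_0>1$ and $C=2e(\rho_0-1)/\ln\rho_0$. Then
\begin{align}
\text{for $\rho=1$:}\quad&\Psi_{n,k,\rho}(3e^{-k})\geq\frac{1}{2e\ln(n/k)}\ ,\\
\text{for $1<\rho\leq\rho_0$:}\quad&\Psi_{n,k,\rho}(3e^{-k})\geq\frac1C\max\Big\{\rho-1,\ \frac{1}{\ln(n/k)}\Big\}\ .\label{orig:eq}
\end{align}
For example, $C<8$ when $\rho_0=2$.
\end{corollary}
\begin{proof}
Take $m=k$ and note that $\Psi$ is non-decreasing in $\delta$. We have $C\geq2e$, and concavity of the logarithm gives $\ln\rho\geq2e(\rho-1)/C$ on $[1,\rho_0]$.
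\end{proof}

In~\cite{CPW}, inequality~\eqref{orig:eq} is stated with a single $C$ for all $\rho>1$. However, the bound on $F_k$ reached at the end of their Appendix~D is never below $2k$, so their argument also gives~\eqref{orig:eq} only for bounded $\rho$. The next theorem, proved in Appendix~\ref{tight:sec}, shows that the restriction is necessary.

\begin{theorem}\label{tight:thm}
Let $\mathcal{D}=\Exp[1]$. If $\rho\geq3$, $k\geq2+\ln(3\rho)$, and $n\geq2k$, then $\Psi_{n,k,\rho}(3e^{-k})\leq60\ln\rho$.
\end{theorem}

\section{Two-pass WORp}\label{twopass:sec}

We now recover the sampling guarantee~\cite[Theorem~4.1]{CPW}. The algorithm is theirs, with constants chosen here for brevity. As in their analysis, the $r_x$ are given by a fully random hash function. Use \texttt{CountSketch} ($q=2$) for signed updates and $p\leq2$, or \texttt{Counters} ($q=1$) for positive updates and $p\leq1$. Assume $K:=k+1<n$, since otherwise all keys can be stored, and set
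\[
L:=\min\{1/\ln\rho,\ \ln(n/K)\}\ ,\qquad\psi:=\min\{1,\ 1/(2e\,3^qL)\}\ ,
\]
with the convention $1/0=\infty$.

\begin{trivlist}
\item[$\bullet$] {\bf Pass I:} Divide each update to key $x$ by $r_x^{1/p}$ and feed it to an $\ell_q$ $(K,\psi)$-rHH sketch. This gives estimates $\widehat{\nu^*_x}$.
\item[$\bullet$] {\bf Pass II:} Among the keys seen, keep the $400K$ with largest $|\widehat{\nu^*_x}|$, breaking ties by key, and sum their updates. The ranking is fixed throughout the pass. Hence a key that is kept at the end was never discarded, by an update or by a merge, and its sum is exact.
\item[$\bullet$] {\bf Output:} Compute $\nu^*_x$ for the kept keys. Return the top $k$ with their frequencies, and the next magnitude as the threshold.
\end{trivlist}
If keys are strings, Pass~I can use any collision-free hash of them, so that only the $O(k)$ keys of Pass~II are stored as strings.

\begin{table}[ht]
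\centering
\begin{tabular}{l|l|l}
updates, $p$ & words & success probability at least\\
\hline
signed, $p<2$ & $O(k\log n)$ & $(1-1/\mathrm{poly}(n))(1-e^{-k})$\\
signed, $p=2$ & $O(k\log^2n)$ & $(1-1/\mathrm{poly}(n))(1-e^{-k})$\\
positive, $p<1$ & $O(k)$ & $1-e^{-k}$\\
positive, $p=1$ & $O(k\log n)$ & $1-e^{-k}$
\end{tabular}
\caption{Guarantees for two passes and fixed $p>0$.}\label{twopass:tab}
\end{table}

\begin{theorem}
For both $p$-ppswor and priority sampling, the algorithm outputs the exact bottom-$k$ sample, with the space and success probability in Table~\ref{twopass:tab}. This holds conditioned on any value of $\order(\bnu^*)$, and hence on any value of the sample.
\end{theorem}
\begin{proof}
The sketch is independent of the $r_x$, so its success probability contributes a separate factor. Assume that it satisfies~\eqref{error:eq}. If $\tail_K(\bnu^*)=0$, the estimates are exact and we are done. Otherwise let $\tau:=|\nu^*_{(K)}|>0$. Apply Theorem~\ref{main:thm} at rank $K$ with $m=K$, once with exponent $q$ and once with exponent $3$. Except with conditional probability $2e^{-K}\leq e^{-k}$,
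\[
\|\tail_K(\bnu^*)\|_q^q\leq2eKL\,\tau^q
\qquad\text{and}\qquad
\|\tail_K(\bnu^*)\|_3^3\leq\frac{2eK}{\ln(3/2)}\,\tau^3<14K\tau^3\ .
\]
By the first inequality every estimate has error at most $\tau/3$. So the top $K$ keys have $|\widehat{\nu^*_x}|\geq2\tau/3$, and every key with such an estimate has $|\nu^*_x|\geq\tau/3$. By the second inequality, fewer than $K+27\cdot14K<400K$ keys have $|\nu^*_x|\geq\tau/3$. Thus the top $K$ keys are all kept. The space bounds follow from Section~\ref{rhh:sec}, because $1/\psi$ is $O(1)$ for fixed $p<q$ and $O(\log n)$ for $p=q$.
\end{proof}

\subsection*{Conclusion}
The rHH property behind WORp depends on just one feature of the exponential distribution, its non-increasing density. Using this feature directly shortens the proof, extends it to priority sampling, and gives the correct growth in $\rho$. The correction for large $\rho$ leaves the two-pass space bounds of~\cite{CPW} intact.

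\begin{thebibliography}{99}\small
\bibitem{ACHPWY} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. {\em ACM Trans. Database Syst.}, 38(4), 2013.
\bibitem{AKO} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In {\em FOCS}, 2011.
\bibitem{BP} R.~E. Barlow and F.~Proschan. Inequalities for linear combinations of order statistics from restricted families. {\em Ann. Math. Statist.}, 37, 1966.
\bibitem{BCIS} R.~Berinde, G.~Cormode, P.~Indyk, and M.~J. Strauss. Space-optimal heavy hitters with strong error bounds. In {\em PODS}, 2009.
\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In {\em ICALP}, 2002.
\bibitem{CK} E.~Cohen and H.~Kaplan. Summarizing data using bottom-$k$ sketches. In {\em PODC}, 2007.
\bibitem{CPW} E.~Cohen, R.~Pagh, and D.~P. Woodruff. WOR and $p$'s: Sketches for $\ell_p$-sampling without replacement. arXiv:2007.06744, 2020.
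\bibitem{DLT} N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. {\em J. ACM}, 54(6), 2007.
\bibitem{JW} R.~Jayaram and D.~P. Woodruff. Perfect $L_p$ sampling in a data stream. In {\em FOCS}, 2018.
\bibitem{JST} H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In {\em PODS}, 2011.
\bibitem{Malmquist} S.~Malmquist. On a property of order statistics from a rectangular distribution. {\em Skand. Aktuarietidskr.}, 33, 1950.
\bibitem{PY} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. {\em Ann. Probab.}, 25(2):855--900, 1997.
\bibitem{Renyi} A.~R\'enyi. On the theory of order statistics. {\em Acta Math. Acad. Sci. Hungar.}, 4, 1953.
\bibitem{Rosen} B.~Ros\'en. Asymptotic theory for order sampling. {\em J. Statist. Plann. Inference}, 62, 1997.
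\bibitem{SWZ} W.~Swartworth, D.~P. Woodruff, and S.~Zhou. Perfect $L_p$ sampling with polylogarithmic update time. In {\em FOCS}, 2025. arXiv:2512.00632.
\bibitem{WXZ} D.~P. Woodruff, S.~Xie, and S.~Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.
\bibitem{WZ} D.~P. Woodruff and S.~Zhou. Fast perfect $L_2$ sampling. arXiv:2610.38860, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{main:thm}}\label{proof:sec}

Fix $\bw$ and $\pi$. We may delete the zero entries of $\bw$: this does not change $F_k$, the claim only gets stronger as $n$ decreases, and $F_k=0$ if at most $k$ entries remain. Relabel the keys so that $\pi$ is the identity, and put
\[
T_i:=|w^*_i|^{-p}=r_i/|w_i|^p\ .
\]
Before conditioning, the $T_i$ are independent with non-increasing densities $f_i$. From now on all probabilities are conditioned on the order. The joint density is then proportional to $\prod_if_i(t_i)$ on $\{0<t_1<\cdots<t_n\}$.

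\subsection{The ratio of consecutive entries}

\begin{lemma}\label{ratio:lemma}
For $1\leq j<n$ and $s>0$, the ratio $U_j:=T_j/T_{j+1}$ satisfies
\[
\E\big[U_j^s\mid T_{j+1},\ldots,T_n\big]\leq\frac{j}{j+s}\ .
\]
\end{lemma}
\begin{proof}
Condition on $T_{j+1},\ldots,T_n$. Then $(T_1,\ldots,T_j)$ has a density $g(t)=c\prod_{i\leq j}f_i(t_i)$ on the simplex $\Delta=\{0<t_1<\cdots<t_j<T_{j+1}\}$. For $0<u\leq1$, the event $U_j<u$ is the smaller simplex $u\Delta$. Since $g(ut)\geq g(t)$,
\[
\Pr[U_j<u]=\int_{u\Delta}g(t)\,dt=u^j\int_\Delta g(ut)\,dt\geq u^j\ .
\]
Hence $\E[U_j^s]=\int_0^1su^{s-1}\Pr[U_j\geq u]\,du\leq\int_0^1su^{s-1}(1-u^j)\,du=j/(j+s)$.
\end{proof}

\subsection{Tail bounds on $F_k$}

Since $F_j=\sum_{i>j}(T_j/T_i)^\rho$, we have
\begin{equation}\label{identity:eq}
F_n=0\ ,\qquad F_j=U_j^\rho\,(1+F_{j+1})\ .
\end{equation}
Let $M_j:=(\E[F_j^m])^{1/m}$. The variable $F_{j+1}$ depends only on $T_{j+1},\ldots,T_n$. So Lemma~\ref{ratio:lemma} with $s=\rho m$, followed by Minkowski's inequality, gives
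\begin{equation}\label{moment:eq}
M_j\leq\Big(\frac{j}{j+\rho m}\Big)^{1/m}(1+M_{j+1})\ .
\end{equation}
To simplify the factor, put $\theta=m/(j+m)$. We have $1-\theta\leq e^{-\theta}$, and $1-\theta+\theta\rho\geq\rho^\theta$ by the AM--GM inequality. Using also $e^{-y}\leq1/(1+y)$ for $y\geq0$,
\[
\Big(\frac{j}{j+\rho m}\Big)^{1/m}
=\Big(\frac{1-\theta}{1-\theta+\theta\rho}\Big)^{1/m}
\leq\exp\Big(-\frac{1+\ln\rho}{j+m}\Big)
\leq\frac{j+m}{j+m+1+\ln\rho}\ .
\]
In terms of $a_j:=M_j/(j+m)$, inequality~\eqref{moment:eq} therefore yields
\[
a_n=0\ ,\qquad a_j\leq\frac{1+(j+m+1)\,a_{j+1}}{\ln\rho+(j+m+1)}\ .
\]
Each of the two terms in the theorem can be read from this recurrence.
\begin{enumerate}
\item[(i)] If $\rho>1$, then $a_{j+1}\leq1/\ln\rho$ implies $a_j\leq1/\ln\rho$. So $a_k\leq1/\ln\rho$.
\item[(ii)] Dropping $\ln\rho\geq0$ gives $a_j\leq a_{j+1}+\frac1{j+1}$. So $a_k\leq\sum_{i=k+1}^n\frac1i\leq\ln(n/k)$.
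\end{enumerate}
Thus $M_k\leq(k+m)L$, where $1/L=\max\{\ln\rho,\ 1/\ln(n/k)\}$. Markov's inequality for $F_k^m$ gives
\[
\Pr\big[F_k\geq e(k+m)L\big]\leq e^{-m}\ .
\]
As $\bw$ and $\pi$ were arbitrary, $\Psi_{n,k,\rho}(e^{-m})\geq k/(e(k+m)L)$. \qed

\section{Tightness of the dependence on $\rho$}\label{tight:sec}

This appendix is not used in the proof of Theorem~\ref{main:thm}. It shows that, with probability more than $3e^{-k}$, on the order of $k/\ln\rho$ entries nearly tie with the $k$-th.

\begin{proof}[Proof of Theorem~\ref{tight:thm}]
Let $\bw$ have $2k$ entries equal to $1$ and the rest $0$. By symmetry, under any order, $T_1<\cdots<T_{2k}$ are distributed as the order statistics of $2k$ independent $\Exp[1]$ variables. By memorylessness, $T_k$ and the gaps $T_{j+1}-T_j$ for $k\leq j<2k$ are independent, and the $j$-th gap is exponential with rate $2k-j$~\cite{Renyi}.

Put $d:=\lfloor(k-2)/\ln(3\rho)\rfloor$. The hypotheses give $d\geq1$, $k\geq4$, and $2\leq\ln(3\rho)\leq2\ln\rho$. Since $\lfloor y\rfloor\geq y/2$ for $y\geq1$,
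\[
\frac{k}{8\ln\rho}\leq d\leq\frac k2\ .
\]
The expected number of $T_i$ below $1/4$ is at most $k/2$, so $T_k\geq1/4$ with probability at least $1/2$. Each of the next $d$ gaps has rate at least $k/2$, and so is at most $1/(k\rho)$ with probability at least $1-e^{-1/(2\rho)}\geq1/(3\rho)$. These $d+1$ events occur together with probability at least
\[
\tfrac12(3\rho)^{-d}\geq\tfrac12e^{2-k}>3e^{-k}\ .
\]
When they do, $T_{k+d}/T_k\leq1+4d/(k\rho)\leq1+2/\rho$, and hence $F_k\geq d\,(1+2/\rho)^{-\rho}\geq d/e^2$. It follows that
\[
\Psi_{n,k,\rho}(3e^{-k})\leq e^2k/d\leq8e^2\ln\rho<60\ln\rho\ .\qedhere
\]
\end{proof}

\end{document}
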